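# Expectile regions: Face numbers, computation, and an extremal characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expectile regions of a distribution with $n$ atoms in $\mathbb R^d$ are polytopes. We determine all their face numbers, for atoms in general position and all but finitely many levels. For $n>d\ge2$, the largest possible number of vertices is $N(n,d)=2\sum_{i<d}\binom{n-1}{i}$, which is $2n$ in the plane. We then show that this bound characterizes the expectiles. Consider any notion of convex central region, other than the mean, that commutes with all affine maps (projections included) and on which a vanishing mass has a vanishing effect. Either it is a dilated or reflected expectile region, or a centroid body obtained as a limit of these, or its worst-case number of extreme points, over $n$ atoms with arbitrary masses, is at least $(3/2-o(1))N(n,d)$ in every fixed dimension $d\ge2$. Finally, we compute any bivariate expectile region in optimal $O(n\log n)$ time, and generic regions in fixed dimension $d\ge3$ in $O(n^{d-1}\log n)$ time.

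*AMS subject classifications:* 62H05, 52B05, 68U05

*Keywords:* Algorithm, Cubical polytope, Depth region, Expectile, Projection property

## 1. Introduction

The expectiles of Newey and Powell [19] give rise to a family of multivariate central regions, considered by Eilers [11], Giorgi and McNeil [12], and Daouia and Paindaveine [7]. Cascos and Ochoa [4] studied these regions systematically and built on them a bivariate boxplot, the BExPlot. That plot agrees with its marginal boxplots because expectile regions commute with projections, which is the strong projection property of Dyckerhoff [9].

Many other regions have this property, among them the zonoid regions [15], the expected convex hull regions [3], and the weighted-mean regions [10]. Molchanov and Turin [18] study the general construction from sublinear expectations. The price of an exact computation of such a region depends on its number of faces, see [1], and this number can be hard to control. For instance, the vertices of a planar zonoid region of level $k/n$ correspond to the $k$-sets of the sample [13], whose number can grow faster than linearly in $n$ [20].

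For expectile regions, the bivariate algorithm of [4] visits all $\binom n2$ orderings of the projected data. Its stated cost is $O(n^2\log n)$, and that count uses a bound observed in experiments [4, Appendix A.1]. Hamel and Ha [14] give a method based on linear programming. To our knowledge, the number of faces of an expectile region has not been determined in any dimension $d\ge2$.

We determine this number, and ask whether any other region with the strong projection property can be as simple. Our contributions are:

(i) an exact formula for all the face numbers of a generic expectile region, and a sharp bound on the number of vertices of an arbitrary one;

(ii) the converse, which is our main result: under a mild continuity condition, and apart from the mean itself, the regions of expectile type are the only ones with the strong projection property whose worst-case number of vertices, over atoms with arbitrary masses, is asymptotically minimal;

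(iii) an optimal algorithm in the plane, and an algorithm for generic data in higher fixed dimension whose worst-case cost is within a logarithmic factor of optimal.

Expectiles are known to be the only elicitable law-invariant coherent risk measures, see Ziegel [23]. Result (ii) singles them out by counting vertices, with no assumption of elicitability, monotonicity, or an underlying loss function.

Section 2 describes the faces of the expectile regions. Section 3 contains the characterization, Section 4 deals with computation, and Section 5 concludes. The algorithms are in Appendix A and the remaining proofs in Appendix B.

## 2. Expectile regions of a finitely supported distribution

For $0<\alpha<1/2$, the expectile $e_{1-\alpha}(X)$ of an integrable random variable $X$ is the unique $t$ such that
$$(1-\alpha)\mathrm E(X-t)_+=\alpha\,\mathrm E(X-t)_-.\tag{1}$$
The expectile region $\mathrm{ED}^\alpha(\boldsymbol X)$ is the compact convex set with support function $\boldsymbol u\mapsto e_{1-\alpha}(\langle\boldsymbol X,\boldsymbol u\rangle)$, see [4, Section 3].

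Let $\boldsymbol X$ take the distinct values $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^d$, called atoms, with masses $p_1,\dots,p_n>0$. Write $\boldsymbol\mu=\mathrm E\boldsymbol X$ and $K=\mathrm{ED}^\alpha(\boldsymbol X)$.

### 2.1. The region as a central projection

Put $\boldsymbol v_i=(1,\boldsymbol x_i)$, and identify affine functions on $\mathbb R^d$ with linear functions on $\mathbb R^{d+1}$. The zonotope
$$Z=\Big\{\sum_i p_iw_i\boldsymbol v_i:\ \alpha\le w_i\le1-\alpha\Big\}$$
has support function
$$G(g)=\sum_ip_i\big[(1-\alpha)g(\boldsymbol x_i)_+-\alpha\, g(\boldsymbol x_i)_-\big]=\big(\tfrac12-\alpha\big)\mathrm E|g(\boldsymbol X)|+\tfrac12g(\boldsymbol\mu).\tag{2}$$
Let $\pi(z_0,\boldsymbol z)=\boldsymbol z/z_0$. The set $\pi(Z)$ is compact and convex, and the maximum of $g$ on it has the sign of $G(g)$. Taking $g=\langle\cdot,\boldsymbol u\rangle-t$ and using (1), we obtain
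$$K=\pi(Z).\tag{3}$$
This is the known dual representation of expectiles, see [2,8,14].

### 2.2. Faces of the expectile regions

Let $n>d$. The atoms are in *general position* if every $d+1$ of them are affinely independent. In that case we call $\alpha$ *regular* if every flat spanned by at most $d$ atoms either misses $K$ or meets its interior.

The regions are strictly nested [4, Proposition 2], so each flat violates this condition at one level at most. Hence all but finitely many levels are regular.

Let $m_k$ be the number of sets of $k$ atoms whose affine hull misses $K$, with $m_0=1$. Let $f_j$ be the number of $j$-dimensional faces of $K$, and put
$$N(n,d)=2\sum_{i=0}^{d-1}\binom{n-1}{i}=2\left[\binom n{d-1}+\binom n{d-3}+\cdots\right].$$

**Theorem 1.** *Let $n>d\ge2$ and $0<\alpha<1/2$.*

*(i) If the atoms are in general position and $\alpha$ is regular, then every nonempty proper face of $K$ is combinatorially a cube, and*
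$$\sum_{j=0}^{d-1}f_jt^j=2\sum_{k=d-1,\,d-3,\,\dots}m_k(1+t)^k.\tag{4}$$

*(ii) For arbitrary atoms and masses, $K$ has at most $N(n,d)$ vertices.*

*(iii) For atoms in general position, this bound is attained by suitable masses. It is also attained by equal masses when $\alpha$ is close enough to $1/2$ and the mean lies on no hyperplane spanned by atoms.*

The proof is given in Appendix B.1.

Under the hypotheses of (i), a bivariate region has exactly twice as many vertices as there are atoms outside it. A trivariate region has $2m_2$ facets, all of them quadrilaterals, and $2m_2+2$ vertices.

## 3. A characterization of the expectile regions

A *rule* $R$ assigns a nonempty compact convex set $R(\boldsymbol X)\subseteq\mathbb R^d$ to each finitely supported distribution, in each dimension $d$, subject to two conditions.

(R1) *Affine equivariance:* $R(\boldsymbol{AX}+\boldsymbol b)=\boldsymbol AR(\boldsymbol X)+\boldsymbol b$ for all $\boldsymbol A\in\mathbb R^{k\times d}$ and $\boldsymbol b\in\mathbb R^k$.

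(R2) *Continuity:* if $B_\varepsilon$ is a Bernoulli variable with mean $\varepsilon$, then $R(B_\varepsilon)\to\{0\}$ in the Hausdorff metric as $\varepsilon\to0$.

Condition (R1) is Property (v) in [4, Section 3.1]. Expectile, zonoid, expected convex hull, and Mahalanobis regions of a fixed level are rules. The *trivial* rule is $R(\boldsymbol X)=\{\mathrm E\boldsymbol X\}$.

We say that a rule is of *expectile type* if it has one of the forms
$$R(\boldsymbol X)=\mathrm E\boldsymbol X+\lambda\big(\mathrm{ED}^\alpha(\boldsymbol X)-\mathrm E\boldsymbol X\big)\qquad\text{or}\qquad R(\boldsymbol X)=\mathrm E\boldsymbol X+\lambda\,\Gamma(\boldsymbol X),$$
with constants $\lambda\ne0$ and $0<\alpha<1/2$. Here $\Gamma(\boldsymbol X)$ is the centroid body, with support function $\mathrm E|\langle\boldsymbol X-\mathrm E\boldsymbol X,\boldsymbol u\rangle|$. By (2), it is the limit of $(\mathrm{ED}^\alpha(\boldsymbol X)-\mathrm E\boldsymbol X)/(1-2\alpha)$ as $\alpha\to1/2$.

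Let $V_R(n,d)$ be the supremum, possibly infinite, of the number of extreme points of $R(\boldsymbol X)$ over all distributions on $\mathbb R^d$ with at most $n$ atoms.

**Theorem 2.** *Let $R$ be a nontrivial rule.*

*(i) If $R$ is of expectile type, then $V_R(n,d)=N(n,d)$ for all $n>d\ge2$.*

*(ii) Otherwise there is an integer $m$, depending only on $R$, such that*
$$V_R(n+m,d)\ge3\binom n{d-1}\qquad\text{for all }n\ge1,\ d\ge2.\tag{5}$$
*In particular, $\liminf_nV_R(n,d)/N(n,d)\ge3/2$ for each $d\ge2$.*

The proof occupies Appendices B.2 to B.4. Each point of a region is a weighted mean of the atoms, and a light atom creates new vertices when it crosses a threshold at which the weights jump. We show that (5) can fail only if the weights have a single threshold, and then that this threshold must be an expectile.

**Corollary 1.** *A nontrivial rule is of expectile type if and only if, for every $n$, its region has at most $2n$ extreme points for every bivariate distribution with $n$ atoms.*

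**Remark 1.** Condition (R2) cannot be dropped, since the convex hull of the atoms satisfies (R1) and has at most $n$ vertices. The constant 3 in (5) cannot be raised above 4. Indeed, the convex hull of $\mathrm{ED}^\alpha(\boldsymbol X)$ and its reflection in the mean has at most $2N(n,d)$ vertices. This rule is not of expectile type, because its function $\Phi$ in Appendix B.4 is not affine.

**Remark 2.** The masses in the definition of $V_R$ are arbitrary. By continuity (Lemma 1 below) they can be taken rational, so Theorem 2 also holds for datasets with $n$ distinct values and repetitions. We do not claim it for $n$ equal masses. In that setting, every nontrivial rule still has at least $n$ extreme points at a regular $n$-gon, by rotational symmetry.

## 4. Computation of the expectile regions and depth

We count arithmetic operations and comparisons of real numbers, with the dimension fixed.

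**Theorem 3.** *Let $0<\alpha<1/2$.*

*(i) For any bivariate distribution with $n$ atoms, the vertices of $K$ can be listed in cyclic order in deterministic time $O(n\log n)$.*

*(ii) Every computation tree with arithmetic operations and sign tests that performs this task has depth $\Omega(n\log n)$, even for equal masses.*

*(iii) For $n>d\ge3$, atoms in general position, and regular $\alpha$, the vertices of $K$ can be listed in deterministic time $O(n^{d-1}\log n)$.*

Parts (i) and (iii) are proved in Appendix A, and part (ii) in Appendix B.5. By Theorem 1, the output in (iii) can have size of order $n^{d-1}$.

**Remark 3.** Formula (2) also gives the depth of a point $\boldsymbol y\ne\boldsymbol\mu$. We have $\boldsymbol y\in K$ exactly when $G(g)\ge0$ for all affine $g$ vanishing at $\boldsymbol y$. Therefore
$$\mathrm{ED}(\boldsymbol y;\boldsymbol X)=\frac12-\frac1{2\Delta},\qquad\Delta=\min\{\mathrm E|g(\boldsymbol X)|:\ g(\boldsymbol y)=0,\ g(\boldsymbol\mu)=-1\}.$$
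A sum of $n$ absolute values of affine functions of a fixed number of unknowns can be minimized in $O(n)$ time, as shown by Zemel [22] with the method of Megiddo [17]. Hence the depth takes $O(n)$ time in every fixed dimension. The bivariate algorithm of [4] takes $O(n\log n)$.

## 5. Highlights and conclusions

The face numbers of a generic expectile region are determined by counting the flats, spanned by the data, that miss it. The resulting bound on the number of vertices is asymptotically the smallest possible for a nontrivial rule, and only the rules of expectile type achieve it. In the plane, an exact expectile region, such as the bag of the BExPlot, has the same order of cost as sorting the data.

Three questions are left open: the best constant in (5), which lies between 3 and 4; the analogue of Theorem 2 for equal masses; and the removal of the logarithm in Theorem 3(iii).

## Appendix A. Algorithms

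### A.1. Algorithm for the bivariate expectile regions

We describe a slightly more general routine, which is used again in Appendix A.2. Let $g_0,g_1,g_2$ be linearly independent affine functions with $G(g_0)<0$. By sublinearity,
$$t\mapsto G(g_2+\tau g_1+tg_0)$$
decreases with slope at most $G(g_0)$. It thus has a unique zero $\gamma(\tau)$, and $\gamma$ is convex because $G$ is. Each function
$$k_i(\tau)=\big(g_2+\tau g_1+\gamma(\tau)g_0\big)(\boldsymbol x_i)$$
is therefore convex or concave.

The routine subdivides $[-1,1]$. Each interval $I$ carries a list of *active* indices and the vector $\boldsymbol z_I=\sum p_iw_i\boldsymbol v_i$, summed over the inactive ones. An index is deactivated only when we know that $k_i\ge0$ on $I$, and then $w_i=1-\alpha$, or that $k_i\le0$ on $I$, and then $w_i=\alpha$.

We use the following result on cuttings [5]. Given $m$ lines, the plane can be divided in $O(m)$ time into $O(1)$ possibly unbounded triangles, the interior of each of which meets at most $m/2$ of the lines.

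- *Input:* The atoms, their masses, $\alpha$, and $g_0,g_1,g_2$.
- *Output:* A subdivision of $[-1,1]$ into intervals with no active index, together with their vectors $\boldsymbol z_I$.

**Step 1.** Start with $I=[-1,1]$, all indices active, and $\boldsymbol z_I=\mathbf 0$.

**Step 2.** For each active $i$, compute the values of $k_i$ at the two ends of $I$, and its one-sided derivatives there from within $I$. Keep $i$ active only if the two values, or the two derivatives, have strictly opposite signs. Otherwise $k_i$ is monotone on $I$ and does not change sign, so deactivate $i$.

**Step 3.** If no index is active, report $\boldsymbol z_I$ and finish with this interval.

**Step 4.** Compute a cutting of the active lines $\{(\tau,t):(g_2+\tau g_1+tg_0)(\boldsymbol x_i)=0\}$. Each line supporting a side of a triangle meets the graph of $\gamma$ over $I$ in a segment or in at most two points. Split $I$ at the abscissae of these points and segment ends. Over each of the $O(1)$ subintervals, the graph lies in one closed triangle, which is found by evaluating $\gamma$ at the midpoint.

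**Step 5.** Take the subintervals from left to right. For each, deactivate the indices whose lines miss the interior of its triangle, and continue from Step 2.

The cost is bounded as follows.

(i) *An interval with $m\ge1$ active indices is processed in $O(m)$ time.* Let $G_I$ be obtained from the sum in (2) by replacing the inactive terms with $g(\boldsymbol z_I)$. This function is sublinear, satisfies $G_I(g_0)\le G(g_0)<0$, and vanishes along the graph of $\gamma$ over $I$. So it defines the same $\gamma$ on $I$.

On any line, $G_I$ is convex and piecewise linear with at most $m$ breakpoints. Its minimum and its zero set are then found in $O(m)$ time by repeated median selection. This gives the values of $\gamma$ and the intersections in Step 4. A one-sided derivative of $\gamma$ is obtained as the zero of a directional derivative of $G_I$, which is a function of the same form.

(ii) *After Step 2, an index is active in at most three intervals of each generation.* These intervals have disjoint interiors. A convex or concave function changes sign at most twice, and its derivative at most once.

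(iii) *There are $O(\log n)$ generations*, since Step 5 at least halves the active list.

The total cost is therefore $O(n\log n)$.

For $d=2$, take $g_0=-1$ and let $g_1,g_2$ be the coordinate functions. Then $\gamma(\tau)$ is the support function of $K$ at $(\tau,1)$. On a reported interval it equals $\langle\pi(\boldsymbol z_I),(\tau,1)\rangle$, so $\pi(\boldsymbol z_I)$ is the corresponding vertex. Four runs, with the pairs $(g_1,\pm g_2)$ and $(g_2,\pm g_1)$, cover all directions. Joining the lists in cyclic order and deleting consecutive repetitions proves Theorem 3(i). □

### A.2. Algorithm for higher dimensions

For each set $T$ of $d-2$ indices, let $\mathcal L_T$ be the three-dimensional space of affine functions vanishing at the atoms indexed by $T$.

**Step 1.** Minimize $G$ over $\{g\in\mathcal L_T:g(\boldsymbol\mu)=-1\}$. By (2) and [22], this takes $O(n)$ time. Discard $T$ if this set is empty or the minimum is nonnegative. Otherwise let $g_0$ be a minimizer.

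**Step 2.** Complete $g_0$ to a basis of $\mathcal L_T$ and perform the four runs of Appendix A.1, leaving out the indices in $T$. Delete consecutive repetitions.

**Step 3.** For each reported $\boldsymbol z$, list the points $\pi(\boldsymbol z+\sum_{i\in T}p_iw_i\boldsymbol v_i)$ with $w_i\in\{\alpha,1-\alpha\}$.

Finally, remove duplicates by sorting.

For correctness we use the notation and results of Appendix B.1. Every vertex belongs to a face $F$ of dimension $d-2$. The flat indexed by $T=S(F)$ misses $K$, so $T$ is not discarded.

For each retained $T$, the four runs trace, up to positive scaling, the closed polygon $\mathcal L_T\cap\partial Q$. Its open edges correspond to the faces with $S(F)=T$, and on them no $k_i$ with $i\notin T$ vanishes. Every reported interval meets an open edge, and every open edge meets a reported interval. Hence Step 3 lists exactly the vertices of these faces.

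Each face is listed $O(1)$ times, and there are $O(n^{d-1})$ faces by (4). The total cost is $O(n^{d-1}\log n)$, which proves Theorem 3(iii). □

## Appendix B. Mathematical proofs

### B.1. Proof of Theorem 1

We count with Euler characteristics, in the manner of Zaslavsky [21]. A related count of hyperplanes through $d-1$ data points bounds the number of facets of a Tukey region [16].

(i) Let $F=K\cap\{g=0\}$ be a nonempty proper face, where $g\ne0$ and $G(g)=0$. A weight vector in $[\alpha,1-\alpha]^n$ yields a point of $F$ through (3) exactly when it maximizes $\sum p_iw_ig(\boldsymbol x_i)$. This means that $w_i=1-\alpha$ where $g(\boldsymbol x_i)>0$, and $w_i=\alpha$ where $g(\boldsymbol x_i)<0$. Thus $F$ determines the signs of all the $g(\boldsymbol x_i)$, and in particular the set
$$S(F)=\{i:g(\boldsymbol x_i)=0\}.$$

By general position, $|S(F)|\le d$, and $Z\cap\{g=0\}$ is a parallelotope of dimension $|S(F)|$. Suppose that its affine hull contained the origin. Then $F$ would lie in the flat indexed by $S(F)$, which in turn lies in $\{g=0\}$. That flat would meet $K$ but not its interior, contrary to regularity. So $\pi$ is injective on the parallelotope, and $F$ is a projective image of a cube, with $\dim F=|S(F)|$.

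The mean is interior to $K$. Consider the polar polytope
$$Q=\{g:\ g(\boldsymbol\mu)=-1,\ g\le0\text{ on }K\}.$$
The functions in $Q$ that expose $F$ form a relatively open face of $Q$ of dimension $d-1-\dim F$.

Let $T$ be a set of $k\le d-1$ indices, and let $\mathcal L_T$ consist of the affine functions vanishing at the corresponding atoms. Then $\mathcal L_T\cap\partial Q$ is the union of the open faces with $S(F)\supseteq T$. There are two cases.

- If the flat indexed by $T$ meets the interior of $K$, this set is empty.
- If the flat misses $K$, or $T$ is empty, some function in $\mathcal L_T$ is negative on $K$. Then $\mathcal L_T$ meets the relative interior of $Q$, and $\mathcal L_T\cap\partial Q$ is a sphere of dimension $d-1-k$.

Adding the Euler characteristics over all $T$ of size $k$ gives
$$\sum_j(-1)^{d-1-j}\binom jkf_j=\big(1+(-1)^{d-1-k}\big)m_k.$$
Hence the coefficient of $s^k$ in $\sum_jf_j(s-1)^j$ is $2m_k$ if $d-1-k$ is even, and zero otherwise. Setting $s=1+t$ gives (4).

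(ii) In the situation of (i), use (4) at $t=0$ and $m_k\le\binom nk$. By (3), every other region is a Hausdorff limit of such regions. A limit of polytopes with at most $N(n,d)$ vertices has at most $N(n,d)$ vertices.

(iii) It suffices that $K$ miss every hyperplane spanned by atoms, since then $\alpha$ is regular and $m_k=\binom nk$.

Take $p_i$ proportional to $\varepsilon^i$, and let $\{g=0\}$ be one of these finitely many hyperplanes. For small $\varepsilon$, the first nonzero term of $\sum p_iw_ig(\boldsymbol x_i)$ dominates the rest, uniformly over $w\in[\alpha,1-\alpha]^n$. So $K$ misses the hyperplane.

The assertion on equal masses holds because $K$ shrinks to $\boldsymbol\mu$ as $\alpha\to1/2$. □

### B.2. The weights of a rule

Fix a nontrivial rule $R$. From now on, random variables take finitely many values and are defined on $[0,1]$ with Lebesgue measure. Partitions are finite and have cells of positive probability.

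Put $\sigma(X)=\max R(X)-\mathrm EX$. By (R1), the support function of $R(\boldsymbol X)$ is
$$\boldsymbol u\mapsto\langle\mathrm E\boldsymbol X,\boldsymbol u\rangle+\sigma(\langle\boldsymbol X,\boldsymbol u\rangle).$$
Applying this to pairs $(X,Y)$ shows that $\sigma$ is sublinear. It is also law invariant and unchanged by adding constants. By (R2),
$$\omega(\varepsilon):=\sup\{\sigma(\pm1_A):\Pr(A)\le\varepsilon\}\longrightarrow0\qquad(\varepsilon\to0),$$
and $\omega(1)<\infty$ by subadditivity.

For a partition $\mathcal G$, let $W_{\mathcal G}$ be the set of $\mathcal G$-measurable $w$ such that $\mathrm E(wY)\le\sigma(Y)$ for all $Y$. Its elements, called *weights*, have mean zero. A weight is *optimal* for $X$ if $\mathrm E(wX)=\sigma(X)$.

The following facts are standard in the theory of law-invariant sublinear functionals, compare [18]. We prove them under our assumptions.

**Lemma 1.** *Let $X$ and $\boldsymbol X$ be $\mathcal G$-measurable.*

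*(i) If $X_k\to X$ in probability and the $X_k$ are uniformly bounded, then $\sigma(X_k)\to\sigma(X)$.*

*(ii) In the definition of $W_{\mathcal G}$ it suffices to test $\mathcal G$-measurable $Y$. The set $W_{\mathcal G}$ is compact and convex, and contains an optimal weight for $X$.*

*(iii) If $w\in W_{\mathcal G}$ is optimal for $X$, and $X$ is strictly smaller on a cell $A$ than on a cell $B$, then $w|_A\le w|_B$.*

*(iv) If $X$ is not constant, then $\sigma(X)>0$.*

*(v) If no two of the variables $\langle\boldsymbol X,\boldsymbol u_1\rangle,\dots,\langle\boldsymbol X,\boldsymbol u_r\rangle$ have a common optimal weight in $W_{\mathcal G}$, then $R(\boldsymbol X)$ has at least $r$ extreme points.*

*Proof.* (i) The positive and negative parts of $Y/\|Y\|_\infty$ are convex combinations of indicators of subsets of $\{Y\ne0\}$. Hence $\sigma(\pm Y)\le2\|Y\|_\infty\,\omega(\Pr(Y\ne0))$. Apply this separately to the parts of $X_k-X$ where its absolute value is at most $\delta$ and where it exceeds $\delta$.

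(ii) Averages of copies of $Y$ that are conditionally independent given $\mathcal G$, each with the conditional law of $Y$, converge boundedly in probability to $\mathrm E(Y|\mathcal G)$. By (i) and sublinearity, $\sigma(\mathrm E(Y|\mathcal G))\le\sigma(Y)$. This gives the first claim. The others follow from duality for sublinear functions in finite dimension.

(iii) Otherwise, exchange the values of $X$ on two subsets of $A$ and $B$ of equal positive probability. This preserves the law of $X$ and raises $\mathrm E(wX)$ above $\sigma(X)$.

(iv) Since $R$ is nontrivial, some weight $w$ is not constant. A copy $X'$ of $X$ that is comonotone with $w$ satisfies $\mathrm E(wX')>0$.

(v) Comparing support functions gives $R(\boldsymbol X)=\mathrm E\boldsymbol X+\{\mathrm E(w\boldsymbol X):w\in W_{\mathcal G}\}$. The faces exposed by the $\boldsymbol u_j$ are thus pairwise disjoint, and each contains an extreme point. □

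### B.3. Two thresholds produce many vertices

**Lemma 2.** *Let $X,Y$ be measurable with respect to a partition $\mathcal G$ with $m$ cells. Let $s$ be a number that is not a value of $X$, and put $U=\{X>s\}$ and $D=\{X<s\}$. Suppose that:*

*(a) for all small $\tau>0$, no weight in $W_{\mathcal G}$ that is optimal for $X+\tau Y$ is constant on $U$;*

*(b) for all small $\tau>0$, no weight in $W_{\mathcal G}$ that is optimal for $X-\tau Y$ is constant on $D$;*

*(c) either (a) also holds for $-(X+\tau Y)$, or (b) also holds for $-(X-\tau Y)$.*

*Then (5) holds.*

*Proof.* Let $M$ be large, put $t_i=M^{2i}$, and define in $\mathbb R^d$
$$\boldsymbol X=(X,Y,0,\dots,0),\qquad\boldsymbol z_i=(s,t_i,t_i^2,\dots,t_i^{d-1}),\quad i=1,\dots,n.$$
For each $J\subseteq\{1,\dots,n\}$ with $d-1$ elements, define $\boldsymbol a_J\in\mathbb R^{d-1}$ by
$$q_J(t):=1-\prod_{j\in J}\big(1-t/M^{2j-1}\big)=\langle\boldsymbol a_J,(t,\dots,t^{d-1})\rangle.$$
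The first coordinate $\tau_J$ of $\boldsymbol a_J$ is positive and tends to zero as $M\to\infty$. Moreover,
$$q_J(t_i)\longrightarrow\begin{cases}0,&i<\min J,\\+\infty,&\#\{j\in J:j\le i\}\text{ is odd},\\-\infty,&\text{otherwise.}\end{cases}\tag{6}$$
On the direction $\boldsymbol u_J^\pm=(1,\pm\boldsymbol a_J)$, the vector $\boldsymbol X$ projects to $X\pm\tau_JY$ and the point $\boldsymbol z_i$ projects to $s\pm q_J(t_i)$.

Consider three families of $\binom n{d-1}$ directions each: the $\boldsymbol u_J^+$, the $\boldsymbol u_J^-$, and either the $-\boldsymbol u_J^+$ or the $-\boldsymbol u_J^-$, according to the alternative in (c).

*Claim.* Let $M$ be large enough, and let $w\in W_{\mathcal G}$ be optimal for the projections of $\boldsymbol X$ on two of these directions. Then there are a set $H\in\{U,D\}$ on which $w$ is not constant, and a point $\boldsymbol z_i$, with the following property. In one of the two directions $\boldsymbol z_i$ projects strictly above all the values of $\boldsymbol X$ on $H$, and in the other strictly below them.

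We check the possible pairs with (6).

- For $\boldsymbol u_J^+$ and $\boldsymbol u_{J'}^+$, let $i$ be the least element of the symmetric difference of $J$ and $J'$. One projection of $\boldsymbol z_i$ tends to $+\infty$, and the other to $s$ or $-\infty$. Take $H=U$.
- For $\boldsymbol u_J^-$ and $\boldsymbol u_{J'}^-$, the same $i$ works with $H=D$.
- A pair in the third family is the negative of one of the preceding pairs. The same $i$ and $H$ work, by (c).
- For $\boldsymbol u_J^+$ and $\boldsymbol u_{J'}^-$, the weight is constant on neither $U$ nor $D$. If $\min J\le\min J'$, take $i=\min J$ and $H=U$. Otherwise take $i=\min J'$ and $H=D$.
- A direction in the third family has no optimal weight in common with one in the first two. Indeed, $W_{\mathcal G}$ is bounded, so $\mathrm E(wX)$ would be close both to $\sigma(X)>0$ and to $-\sigma(-X)<0$.

This proves the claim. Fix such an $M$.

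Choose disjoint events $B_1,\dots,B_n$ of probability $\varepsilon$ inside one cell, and refine $\mathcal G$ accordingly. Let $\boldsymbol X_\varepsilon$ equal $\boldsymbol z_i$ on $B_i$ and $\boldsymbol X$ elsewhere. It has at most $n+m$ atoms.

Suppose that, along a sequence $\varepsilon\to0$, the projections of $\boldsymbol X_\varepsilon$ on some fixed pair of our directions have a common optimal weight $w_\varepsilon$. By Lemma 1(ii), a subsequence of $\mathrm E(w_\varepsilon|\mathcal G)$ converges to some $w\in W_{\mathcal G}$. Since $|\mathrm E(w_\varepsilon1_{B_i})|\le\omega(\varepsilon)\to0$, the values of $w_\varepsilon$ outside the $B_i$ converge to those of $w$. Together with Lemma 1(i), this shows that $w$ is optimal for both projections of $\boldsymbol X$.

Take $H$ and $i$ from the claim. By Lemma 1(iii), the value of $w_\varepsilon$ on $B_i$ is both an upper and a lower bound for its values on $H\setminus\bigcup_jB_j$. In the limit, $w$ is constant on $H$, a contradiction.

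So for small $\varepsilon$ no pair has a common optimal weight, and Lemma 1(v) gives (5). □

### B.4. Proof of Theorem 2

(i) For dilated or reflected expectile regions this is Theorem 1. The centroid body is the zonotope $\sum_i[-1,1]\,p_i(\boldsymbol x_i-\boldsymbol\mu)$. Its vertices correspond to the regions cut out by at most $n$ hyperplanes through the origin. There are at most $N(n,d)$ of these, with equality when every $d$ of the $n$ generators are linearly independent [6]. That is the case for the masses constructed in the proof of Theorem 1(iii).

(ii) Assume that (5) fails for every $m$. In particular, the hypotheses of Lemma 2 never hold. We show that $R$ is of expectile type.

For $0\le p\le1$, let
$$L_X(p)=\max\{\mathrm E[(X-\mathrm EX)1_A]:\Pr(A)=p\}.$$
If $X$ is nonincreasing on $[0,1]$, then $L_X(p)=\int_0^p(X-\mathrm EX)$. The function $L_X$ is concave and satisfies
$$L_{-X}(p)=L_X(1-p),\qquad0\le L_X(p)\le(\max X-\min X)\,p(1-p).\tag{7}$$

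Define $\Phi$ on $(0,1)$ by
$$\sigma(1_A)=\frac{p(1-p)}{\Phi(p)},\qquad\Pr(A)=p.$$
It is positive and continuous by Lemma 1. For the partition $\{A,A^c\}$, the optimal weight for $1_A$ is $(1_A-p)/\Phi(p)$. Hence $\sigma(X)\ge L_X(p)/\Phi(p)$ for all $X$ and $p$. Applied to indicators, this inequality shows that
$$\Phi(p)/p\ \text{ is nonincreasing},\qquad\Phi(p)/(1-p)\ \text{ is nondecreasing}.\tag{8}$$

**Step 1: weights with one threshold suffice.** We prove that
$$\sigma(X)=\max_{0<p<1}\frac{L_X(p)}{\Phi(p)}.\tag{9}$$

We may assume that $X$ is nonincreasing and not constant. Approximate it boundedly in probability by variables $X_m$ that take strictly decreasing values on the $m$ consecutive intervals of length $1/m$. Convex functions are differentiable almost everywhere, so we can arrange that $X_m$ and $-X_m$ each have a unique optimal weight for this partition.

By Lemma 1(iii), the optimal weight for $X_m$ has the form
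$$w_m=\sum_{k=1}^{m-1}\lambda_k\big(1_{[0,c_k]}-c_k\big),\qquad c_k=k/m,\quad\lambda_k\ge0.$$
The optimal weight for $-X_m$ is not constant, so it jumps at some $c_{k_0}$.

Suppose that $\lambda_k,\lambda_l>0$ with $l\ge k+3$. Choose $j\in\{k+1,k+2\}$ different from $k_0$. Then Lemma 2 applies to $X_m$ with $Y=0$ and $U=[0,c_j]$, which is excluded. So the positive $\lambda_k$ are confined to three consecutive indices. Along a subsequence, the corresponding $c_k$ converge to a common limit $p\in[0,1]$.

We have $\sigma(X_m)=\sum_k\lambda_kL_{X_m}(c_k)$. Testing $w_m$ against an indicator gives
$$\sum_l\lambda_l\big(\min\{c_k,c_l\}-c_kc_l\big)\le\sigma(1_{[0,c_k]})=\frac{c_k(1-c_k)}{\Phi(c_k)}.\tag{10}$$
If $p\in\{0,1\}$, then (10) and (R2) give $\lambda_kc_k(1-c_k)\to0$. By (7), $\sigma(X_m)\to0$, which contradicts $\sigma(X)>0$.

Thus $0<p<1$, and (10) gives $\sum_l\lambda_l\le1/\Phi(p)+o(1)$. Since $L_{X_m}\to L_X$ uniformly, $\sigma(X)\le L_X(p)/\Phi(p)$. This proves (9).

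**Step 2: $\Phi$ is convex.** Suppose not. Then for some $\eta>0$, the function $\Phi(p)+\eta p^2$ fails to be convex on a compact subinterval of $(0,1)$. Its greatest convex minorant there is affine on some interval $[p_1,p_2]$ and touches it at both ends. Subtracting $\eta p^2$, we obtain a strictly concave quadratic $\psi\le\Phi$ on $[p_1,p_2]$, with equality at $p_1$ and $p_2$.

Choose $p_1<q_1<q_2<p_2$. Let $L$ be the piecewise linear function that interpolates $\psi$ at these four nodes and vanishes at 0 and 1. By (8) and the concavity of $\psi$, we have $L\le\Phi$. Also by (8),
$$\psi'(p_1)\le\frac{\Phi(p_1)}{p_1},\qquad\psi'(p_2)\ge-\frac{\Phi(p_2)}{1-p_2}.$$
So the five slopes of $L$ decrease strictly. For $X=L'$ we have $L_X=L$, and the maximum in (9) is attained at both $p_1$ and $p_2$.

By (7) and (9), $\sigma(-X)=L(p_*)/\Phi(1-p_*)$ for some $p_*\in(0,1)$. Choose $c\in\{q_1,q_2\}$ different from $p_*$. Let $\Lambda$ be piecewise linear with the same nodes, zero at $0,c,1$, positive on $(0,c)$, and negative on $(c,1)$. Put $Y=\Lambda'$, $U=[0,c]$, and $D=(c,1]$. For small $\tau$, the variables $X\pm\tau Y$ decrease strictly from cell to cell, and $L_{X\pm\tau Y}=L\pm\tau\Lambda$.

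Let $w$ be optimal for $X+\tau Y$. By Lemma 1(iii), it is a nonnegative combination of the functions $1_{[0,r]}-r$, where $r$ runs over the four nodes. If $w$ were constant on $U$, only nodes $r\ge c$ would occur. Then $\mathrm E(wY)\le0$, and so $\sigma(X+\tau Y)\le\sigma(X)$. However,
$$\sigma(X+\tau Y)\ge\frac{L(p_1)+\tau\Lambda(p_1)}{\Phi(p_1)}>\sigma(X).$$
So condition (a) of Lemma 2 holds. The same argument with $p_2$ and $D$ gives (b).

For (c), apply the argument to $-w$, with $\Phi(1-\cdot)$ in place of $\Phi$ and with the point $p_*$. It gives the first alternative if $p_*<c$, and the second if $p_*>c$. Lemma 2 now applies, a contradiction.

Hence $\Phi$ is convex. By (8), each subgradient $s$ of $\Phi$ at $p$ satisfies
$$-\frac{\Phi(p)}{1-p}\le s\le\frac{\Phi(p)}p.\tag{11}$$

**Step 3: $\Phi$ is differentiable.** Suppose that its subdifferential at $p_0$ is $[s-7\kappa,s+7\kappa]$, with $\kappa>0$. By (11), this interval lies between $t^-=-\Phi(p_0)/(1-p_0)$ and $t^+=\Phi(p_0)/p_0$.

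For small $\eta\in(0,\kappa)$, consider the variables $X$ that lie

- within $\eta$ of $t^+$ with probability $p_0-3\eta/2$,
- in $[s-6\kappa,s+6\kappa]$ with a probability between $3\eta$ and $4\eta$,
- within $\eta$ of $t^-$ otherwise.

As $\eta\to0$, we have $\mathrm EX\to0$ and $c:=L_X(p_0)/\Phi(p_0)\to1$, uniformly over these variables. The function $L_X$ has a supergradient at $p_0$ in $[s-6\kappa,s+6\kappa]-\mathrm EX$. For small $\eta$, this number is also a subgradient of $c\Phi$ at $p_0$, so $L_X\le c\Phi$. Fix such an $\eta$. By (9), all these variables satisfy
$$\sigma(X)=L_X(p_0)/\Phi(p_0).\tag{12}$$

Now take the following distribution with $n+5$ atoms in $\mathbb R^d$, where $\delta>0$ is small:

- mass $p_0-3\eta/2$ at $(t^+,0,\dots,0)$;
- mass $\eta$ at each of three *middle* atoms, $(s+2\kappa,\kappa,0,\dots,0)$, $(s,-\kappa,0,\dots,0)$, and $(s-2\kappa,\kappa,0,\dots,0)$;
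- mass $\eta/(3n)$ at each $\boldsymbol z_i=(s+\kappa\delta i^{d-1},0,\kappa\delta i,\dots,\kappa\delta i^{d-2})$, $i=1,\dots,n$;
- the remaining mass at $(t^-,0,\dots,0)$.

For $J\subseteq\{1,\dots,n\}$ with $d-1$ elements, write
$$r_J(t)=\prod_{j\in J}\big(t-j+\tfrac12\big)=t^{d-1}+\sum_{k=2}^{d-1}a_kt^{k-1}+a_0,\qquad\theta=-\delta a_0.$$
Consider the three directions $(1,a_1,a_2,\dots,a_{d-1})$ with $a_1\in\{\theta-2,-\theta,\theta+2\}$. Choose $\delta$ so that, for all $J$, we have $|\theta|<1$ and every $\boldsymbol z_i$ projects into $[s-\kappa,s+\kappa]$.

In each of these directions, the middle atoms have distinct projections in $[s-5\kappa,s+5\kappa]$, with median $s+\kappa\theta$. A different middle atom is the median for each choice of $a_1$. The projection of $\boldsymbol z_i$ minus this median is $\kappa\delta\,r_J(i)\ne0$.

The mass strictly above the median atom is less than $p_0$, and it exceeds $p_0$ once that atom is added. By (12), $\sigma$ is linear in the $n+5$ projected values in a neighbourhood of them. So the optimal weight is unique. It equals $(\chi-p_0)/\Phi(p_0)$, where $\chi$ is 1 above the median atom, 0 below it, and strictly between 0 and 1 on it.

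This weight identifies the median atom and the signs of $r_J(1),\dots,r_J(n)$. Those signs determine $J$, since its size is known. Lemma 1(v) gives (5) with $m=5$, a contradiction.

**Step 4: $\Phi$ is affine.** Suppose that $\Phi'(p_1)<\Phi'(p_2)$. For $s$ strictly between these numbers, the supporting line $\ell_s(p)=sp-\Phi^*(s)$ touches $\Phi$ inside $(p_1,p_2)$. Here $\Phi^*$ is the convex conjugate. By (11), $\ell_s$ is nonnegative at 0 and 1.

Let $X_s$ be the derivative of the piecewise linear function with nodes $p_1,p_2$ that equals $\ell_s$ on $[p_1,p_2]$ and vanishes at 0 and 1. That function is concave, lies below $\Phi$, and touches it. So $\sigma(X_s)=1$ by (9).

The centred variables that are constant on the three intervals form a plane, and $X_s$ is the image of $(s,\Phi^*(s))$ under a linear isomorphism onto that plane. Since $\Phi$ is differentiable, $\Phi^*$ is strictly convex on the range considered. Thus $\{\sigma=1\}$ contains a strictly convex arc, and the set of weights of this partition is not a polygon.

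The region of three affinely independent atoms with masses $p_1$, $p_2-p_1$, and $1-p_2$ is an affine copy of that set. Hence $V_R(3,d)=\infty$ for all $d\ge2$, and (5) holds, a contradiction.

**Step 5: identification of the rule.** We now have $\Phi(p)=a(1-p)+bp$, and (R2) forces $a,b>0$. Since $\max_p(L_X(p)-tp)=\mathrm E(X-\mathrm EX-t)_+$, formula (9) says that $\sigma(X)$ is the least $c\ge0$ such that
$$\mathrm E\big(X-\mathrm EX-c(b-a)\big)_+\le ca.$$

- If $b>a$, equality holds at $c=\sigma(X)$. Then $t=\mathrm EX+(b-a)\sigma(X)$ satisfies $b\,\mathrm E(X-t)_+=a\,\mathrm E(X-t)_-$. By (1), $\sigma(X)=(e_{1-\alpha}(X)-\mathrm EX)/(b-a)$ with $\alpha=a/(a+b)$.
- If $b<a$, replacing $X$ by $-X$ exchanges $a$ and $b$. The region is then the reflection in the mean of one from the preceding case.
- If $a=b$, then $\sigma(X)=\mathrm E|X-\mathrm EX|/(2a)$.

In every case $R$ is of expectile type. □

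### B.5. Proof of Theorem 3(ii)

Take equal masses at $\boldsymbol x_i=(t_i,t_i^2)$, with distinct $t_i$ and $n\ge3$. By (3), $K$ lies in the interior of the polygon spanned by the atoms. A line through $\boldsymbol x_i$ and $\boldsymbol x_j$ can support $K$ only if $\sum_kw_k(t_k-t_i)(t_k-t_j)=0$ for some $w\in\{\alpha,1-\alpha\}^n$. So $\alpha$ is regular outside a proper algebraic set of inputs.

Each vertex is then the weighted mean with weight $1-\alpha$ on a nonempty proper set $A$ of indices and weight $\alpha$ elsewhere. Viewed as a polynomial in $t_1,\dots,t_n$, it determines $A$.

As a supporting line turns once around $K$, both ends of the chord that it cuts from the polygon travel once around the polygon. So the atoms enter $A$ in their cyclic order. The sequence of sets $A$ therefore determines the cyclic order of the $t_i$, up to reversal.

Now consider a computation tree of finite depth. For each ordering of the $t_i$, there is an open set of inputs with that ordering that reach the same leaf and give the same sequence of sets $A$. The outputs at a leaf are fixed rational functions of the input, so they determine that sequence. The tree thus has at least $(n-1)!/2$ leaves, and its depth is $\Omega(n\log n)$. □
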